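\documentclass[11pt,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Nearly-tight Bounds on the Linear Regions Guaranteed by an Activation with $p$ Breakpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of breakpoints $p$ is the usual measure of the non-linearity of a piecewise linear activation. Hu and Zhang showed that $p$ determines the maximal number of linear regions of a shallow piecewise linear neural network (PLNN). For deep PLNNs they gave an upper bound of order $p^{d_1+\cdots+d_L}$, where $d_l$ is the smallest width up to layer $l$. This paper determines how far that bound can be lowered for particular activations. For every architecture we give an explicit exponent $E$ and prove (i) a lower bound of $(p/12)^E$ linear regions for all continuous activations with $p$ breakpoints; (ii) a matching upper bound, up to logarithmic factors, for certain convex increasing activations, one for each layer; and (iii) sharp bounds when all layers have a common activation. In particular, at constant width $n\geq n_0$ with $n_0$ inputs, every activation attains the order of the Hu--Zhang bound if and only if $n\geq 3n_0$. With $N\geq n_0$ neurons in the best architecture, the least expressive activation gives $p^{n_0+\lfloor (N-n_0)/3\rfloor+o(1)}$ regions. Three neurons can always fold a line $\Omega(p)$ times, while two may fold it only $O(\log^2p)$ times.
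\end{abstract}

\begin{IEEEkeywords}
Deep neural network, linear region, piecewise linear activation, lower bound, real closed field.
\end{IEEEkeywords}

\section{Introduction}

A neural network with piecewise linear activations (PLNN) divides its input space into regions on which it is affine. The number of these linear regions is a standard measure of expressiveness. It can be increased by adding layers, by adding neurons, or by adding breakpoints to the activation. This paper concerns the third option.

Most known results treat the rectifier, which has one breakpoint. Pascanu et al.\ \cite{Pascanu} and Mont\'ufar et al.\ \cite{Montufar} obtained exponential growth in depth by folding: a layer maps many regions onto one open set, so that the work of later layers is repeated in each of them. Raghu et al.\ \cite{Raghu}, Serra et al.\ \cite{Serra}, and Hinz and van de Geer \cite{Hinz} gave successively smaller upper bounds.

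Hu and Zhang \cite{HuZhang} extended the counting to activations with $p$ breakpoints. They found the exact maximum for one hidden layer, which is the same for all such activations. For $n_0$ inputs and hidden widths $n_1,\ldots,n_L$, they proved an upper bound whose order in $p$ is $p^D$, where
\begin{align}\label{eq:D}
D=d_1+\cdots+d_L,\qquad d_l=\min\{n_0,\ldots,n_l\}.
\end{align}
Goujon et al.\ \cite{Goujon} attained this order with specially designed spline activations when no layer is narrower than the input. Tight orders were also found for maxout networks by Mont\'ufar et al.\ \cite{Maxout}, and for all architectures of piecewise linear Kolmogorov--Arnold networks by Su and Liu \cite{SuLiu}.

In all these constructions the non-linearity is chosen so that a single unit folds. The bound of Hu and Zhang, however, applies to any prescribed activation. For such an activation one can simulate a rectifier with two neurons \cite[Proposition 1]{Yarotsky}, but the resulting lower bounds do not grow with $p$. This leaves open how much of the exponent $D$ is guaranteed by the number of breakpoints, and how much depends on the shape of the activation. The contributions of this paper are as follows.
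\begin{itemize}
\item We prove a lower bound $(p/12)^E$ for every architecture and all continuous activations with $p$ breakpoints. The exponent $E$ is given in Eq.~\eqref{eq:E}.
\item We construct convex increasing activations, one for each layer, for which no choice of real weights gives more than $p^E$ regions times a power of $\log p$. So $E$ is exactly the smallest exponent that can replace $D$. If all widths equal $n_0$, then $D=n_0L$ and $E=n_0+(L-2)\lfloor n_0/3\rfloor$.
\item For a common activation in all layers, we characterize the architectures on which $D$ cannot be lowered, and we find the exact exponent for a given number of neurons.
\end{itemize}

\section{Preliminaries}

Throughout, $p\geq2$, logarithms have base $2$, and $[L]=\{1,\ldots,L\}$. A \emph{flat} is an affine subspace. Let $\cH_p$ be the set of continuous piecewise linear functions $h:\R\to\R$ whose slope changes at exactly $p$ points $e_1<\cdots<e_p$. The \emph{pieces} of $h$ are the intervals $(-\infty,e_1],(e_1,e_2],\ldots,(e_p,\infty)$. The \emph{line} of a piece is the affine function that agrees with $h$ on it.

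An architecture is a vector $\bn=(n_0,\ldots,n_L)$ of positive integers. It has $N=n_1+\cdots+n_L$ hidden neurons. Given $h_1,\ldots,h_L\in\cH_p$, a PLNN computes
\begin{align}\label{eq:net}
\bw^0=\bx\in\R^{n_0},\qquad \bz^l=\bW^l\bw^{l-1}+\bb^l,\qquad \bw^l=h_l(\bz^l)\in\R^{n_l}\quad(l\in[L]),
\end{align}
where $h_l$ acts on each coordinate. Its output $f(\bx)$ is a real affine function of $\bw^L$.

A \emph{linear region} is a maximal connected open set on which $f$ is affine. A \emph{pattern} assigns a piece to each neuron. It \emph{occurs} at $\bx$ if each pre-activation lies in the assigned piece, and it occurs \emph{strictly} if, in addition, no pre-activation is a breakpoint. Denote by $\cR(\bn;h_1,\ldots,h_L)$ the maximal number of linear regions over all weights and biases, and by $\cP(\bn;h_1,\ldots,h_L)$ the maximal number of occurring patterns.

The letter $C$ denotes constants that depend only on the number of neurons. Our bounds are meant for a fixed architecture and large $p$.

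\section{Shallow PLNNs}

By \cite[Theorem 1]{HuZhang}, after collecting terms, the maximal number of patterns of $n$ neurons with $d$ inputs is
\begin{align}\label{eq:shallow}
\sum_{i=0}^{d}\binom{n}{i}p^i\leq 2^np^{\min\{d,n\}}.
\end{align}
This number is the same for all $h\in\cH_p$. In a deep network it also matters how many of the regions a layer can map onto a common open set, and this does depend on $h$.

For $1\leq k\leq n$, consider a shallow map $G:\R^k\to\R^k$ with $n$ neurons,
\begin{align}\label{eq:G}
G(\bx)=\mathbf{V}h(\bW\bx+\bb)+\mathbf{c}.
\end{align}
A zero of $G$ is \emph{regular} if no pre-activation is a breakpoint there and the Jacobian is nonsingular. Each regular zero has a neighborhood that is mapped affinely onto a neighborhood of the origin. Distinct regular zeros have distinct patterns. For $0\leq k\leq n$, put
\begin{align}
\varphi(k,n)=\min\{k,\ n-k,\ \lfloor n/3\rfloor\}.
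\end{align}

\begin{theorem}\label{thm:shallow}
For every $h\in\cH_p$ and $1\leq k\leq n$, some map of the form \eqref{eq:G} has at least $(p/12)^{\varphi(k,n)}$ regular zeros. There is a convex, strictly increasing $h\in\cH_p$ for which every such map has at most $Cp^{\varphi(k,n)}(\log p)^n$ regular zeros.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:shallow}.
\end{IEEEproof}

The second assertion is a special case of a bound for arbitrary linear couplings between neurons. Let $g_1,\ldots,g_L\in\cH_p$. A \emph{system of size $M$} consists of $M$ affine equations in the unknowns $(z_i,w_i)_{i\in[M]}$, together with a \emph{type} $\tau(i)\in[L]$ for each neuron $i$. Let $M_l$ be the number of neurons of type $l$.

Suppose that a solution of these equations satisfies $w_i=g_{\tau(i)}(z_i)$ for all $i$, and that no $z_i$ is a breakpoint of $g_{\tau(i)}$. The \emph{line equation} of neuron $i$ is $w_i=\ell(z_i)$, where $\ell$ is the line of the piece used by neuron $i$ in this solution. The solution is \emph{regular} if the $M$ given equations and the $M$ line equations form a nonsingular linear system.

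For a regular solution, let $\cE_l$ be the flat defined by the given equations and by the line equations of all neurons whose type is not $l$. Let $\rho_l$ be the dimension of its projection to the coordinates $z_i$ of type $l$. Let $\rho'_l$ be the dimension of its projection to the coordinates $w_i$ of type $l$.

\begin{lemma}\label{lem:key}
For every $p\geq2$ and $L\geq1$ there are convex, strictly increasing functions $g_1,\ldots,g_L\in\cH_p$ with the following property. For every system of size $M$ and all integers $a_1,\ldots,a_L\geq0$, the number of regular solutions with
\begin{align}\label{eq:cond}
\min\{\rho_l,\ \rho'_l,\ \lfloor M_l/3\rfloor\}\leq a_l\qquad\text{for all }l\in[L]
\end{align}
is at most $Cp^{a_1+\cdots+a_L}(\log p)^M$, where $C$ depends only on $M$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{remark}
For $L=1$, every system of size $M$ has at most $Cp^{\lfloor M/3\rfloor}(\log p)^M$ regular solutions. The case $M=2$ gives a convex polygonal chain with $p$ vertices whose edges properly cross those of any affine image of it only $O(\log^2p)$ times.
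\end{remark}

\section{Deep PLNNs}

\subsection{Problem Definitions}

Multiplying the bounds \eqref{eq:shallow} over the layers gives $\cR\leq 2^Np^D$, a form of \cite[Theorem 2]{HuZhang}. We ask for the order in $p$ of the minimum of $\cR(\bn;h_1,\ldots,h_L)$ over $h_1,\ldots,h_L\in\cH_p$.

Call a sequence of integers $(k_0,\ldots,k_L)$ \emph{admissible} if
\begin{align}
d_1=k_0\geq k_1\geq\cdots\geq k_L=0\qquad\text{and}\qquad k_{l-1}\leq n_l\quad(l\in[L]).
\end{align}
One may think of $k_l$ as the number of coordinates that layer $l$ passes on. Each of the other $k_{l-1}-k_l$ coordinates is cut by one neuron, which leaves $M_l=n_l-k_{l-1}+k_l\geq k_l$ neurons for folding. Define
\begin{align}\label{eq:E}
E=d_1+\max_{(k_l)\ \mathrm{admissible}}\ \sum_{l=1}^{L-1}\min\left\{k_l,\ n_l-k_{l-1},\ \left\lfloor\frac{n_l-k_{l-1}+k_l}{3}\right\rfloor\right\}.
\end{align}
The $l$-th term of the sum is $\varphi(k_l,M_l)$.

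\subsection{Number of Linear Regions}

We pass between patterns and linear regions by a general position argument, as in Hanin and Rolnick \cite{Hanin}. Given a pattern $\bs$, replace the activation of each neuron by the line of its assigned piece. The pre-activation of neuron $i$ becomes an affine function $z_i^{\bs}(\bx)$. Let $J_{\bs,i}$ be the derivative of the output of this affine network with respect to the output of neuron $i$.

If $\bs$ occurs strictly, its \emph{cell} is the open polyhedron on which each $z_i^{\bs}$ lies in the interior of the assigned piece. On the closure of the cell, $z_i^{\bs}$ is the true pre-activation. Call $\bs$ \emph{live} if in every layer it assigns a piece of nonzero slope to some neuron. Call a network \emph{generic} if the following hold.
\begin{itemize}
\item[(G1)] $\bW^1$ has rank $d_1$.
\item[(G2)] For every pattern $\bs$, if equations of the form ``$z_i^{\bs}(\bx)$ equals a given breakpoint'' for distinct neurons $i$ have a common solution, then their linear parts are independent.
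\item[(G3)] $J_{\bs,i}\neq0$ for every live pattern $\bs$ and every neuron $i$.
\end{itemize}

\begin{lemma}\label{lem:generic}
(i) $\cR\leq\cP$. (ii) For every network there is a generic network, with the same architecture and activations, in which all patterns occurring in the first one occur strictly. (iii) In a generic network, the cell of a live pattern is a linear region.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:generic}.
\end{IEEEproof}

\subsection{Bounds for Deep PLNNs}

\begin{theorem}\label{thm:lower}
For every architecture and all $h_1,\ldots,h_L\in\cH_p$,
\begin{align}
\cR(\bn;h_1,\ldots,h_L)\geq (p/12)^E.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The activations of Lemma~\ref{lem:key} show that this exponent is the best possible.

\begin{theorem}\label{thm:upper}
For every $p\geq2$ and $L\geq2$ there are convex, strictly increasing $g_1,\ldots,g_L\in\cH_p$ such that every architecture with $L$ hidden layers satisfies
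\begin{align}
\cR(\bn;g_1,\ldots,g_L)\leq\cP(\bn;g_1,\ldots,g_L)\leq Cp^E(\log p)^N.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}
Suppose that $L\geq 2$ and all hidden widths equal $n\leq n_0$. The first term of the sum in Eq.~\eqref{eq:E} vanishes. Each other term is at most $\lfloor n/3\rfloor$, with equality for $k_1=\cdots=k_{L-1}=\lfloor n/3\rfloor$. Hence
\begin{align}\label{eq:square}
E=n+(L-2)\lfloor n/3\rfloor,\qquad D=nL.
\end{align}
For $n=2$, these networks have $p^{2+o(1)}$ regions at every fixed depth, although the general bound has order $p^{2L}$.
\end{remark}

\subsection{Bounds for Networks with a Common Activation}

Theorem~\ref{thm:upper} uses a different function in each layer. We now require $h_1=\cdots=h_L=h$ and write $\cR(\bn;h)$. Theorem~\ref{thm:lower} still applies, but an upper bound must allow for neurons in different layers that use the same breakpoint.

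\begin{theorem}\label{thm:common}
For every $p\geq2$ there is a convex, strictly increasing $g\in\cH_p$ such that the following hold.
\begin{itemize}
\item[(i)] If $n_l\geq d_l+2d_{l+1}$ for all $l\in[L-1]$, then $\cR(\bn;h)\geq(p/12)^D$ for every $h\in\cH_p$. Otherwise $\cR(\bn;g)\leq Cp^{D-1}(\log p)^N$.
\item[(ii)] Let $N\geq n_0$ and $E^*=n_0+\lfloor(N-n_0)/3\rfloor$. Some architecture with $n_0$ inputs and $N$ hidden neurons has $\cR(\bn;h)\geq(p/12)^{E^*}$ for every $h\in\cH_p$. All such architectures have $\cR(\bn;g)\leq Cp^{E^*}(\log p)^N$.
\item[(iii)] If $L\geq2$ and all hidden widths equal $n\leq n_0$, then $\cR(\bn;g)\leq Cp^{\,n+\lfloor(L-2)n/3\rfloor}(\log p)^N$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:common}.
\end{IEEEproof}

\begin{remark}
At constant width $n\geq n_0$ and depth $L\geq2$, the condition in (i) is $n\geq3n_0$. Part (ii) should be compared with the general bound $(p+1)^N$: the number of breakpoints guarantees about one third of that exponent. By Eq.~\eqref{eq:square}, the exponent in (iii) matches Theorem~\ref{thm:lower} whenever $3$ divides $n$.
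\end{remark}

\section{Discussion and Conclusions}

For shallow PLNNs, the number of breakpoints determines the maximal number of linear regions. For deep PLNNs it guarantees order $p^E$, and up to logarithmic factors it guarantees no more. The exponent of Hu and Zhang is attained by all activations exactly when $n_l\geq d_l+2d_{l+1}$ for every $l\in[L-1]$. In all other architectures, the shape of the activation can lower the order of growth.

Three questions remain. First, we do not know whether the logarithmic factors are needed. Second, for a common activation we have determined the exact exponent only in the cases covered by Theorem~\ref{thm:common}, and it may equal $E$ for every architecture. Third, our examples use widely separated scales, so activations with evenly spaced breakpoints may guarantee a larger exponent.

\appendices

\section{Proof of Theorem \ref{thm:shallow}}\label{app:shallow}

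\emph{Lower bound.} No two consecutive pieces of $h$ have slope zero. So at least $\lfloor p/2\rfloor\geq p/3$ breakpoints $e$ have a nonzero slope $r_e$ on their left. Let $\kappa_e\neq0$ be the change of slope at $e$. Choose a set $B$ of at least $p/12$ of these breakpoints on which $r_e$ has a constant sign $\sigma$ and $\kappa_e$ has a constant sign $\sigma'$.

Give three neurons the pre-activations $t-u$, $t$ and $t+u$, and call their outputs $w_1,w_2,w_3$. If $u>0$ is small and $t<e<t+u$, then
\begin{align}
w_2-w_1=r_eu,\qquad w_1-2w_2+w_3=\kappa_e(t+u-e).
\end{align}
Fix a sufficiently small $\varepsilon>0$. We use three kinds of blocks.
\begin{itemize}
\item The first has inputs $(t,u)$ and outputs $(w_2-w_1-\sigma\varepsilon,\ w_1-2w_2+w_3-\sigma'\varepsilon^2)$. For each $e\in B$ it has a regular zero, given by $u=\varepsilon/|r_e|$ and $t+u-e=\varepsilon^2/|\kappa_e|$.
\item The second fixes $u=\varepsilon$, has the single input $t$, and keeps only the second output. It also has a regular zero for each $e\in B$.
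\item The third is one neuron computing $h(t)-h(t_0)$, where $t_0$ is interior to a piece of nonzero slope. It has the regular zero $t_0$.
\end{itemize}
Let $a=\varphi(k,n)$ and $b=\min\{a,k-a\}$. Place $b$, $a-b$ and $k-a-b$ blocks of the three kinds side by side. The resulting map has $k$ inputs, $k$ outputs and at least $|B|^a$ regular zeros. It uses $2a+k-b=\max\{a+k,3a\}\leq n$ neurons. Give the unused neurons constant pre-activations that are not breakpoints.

\emph{Upper bound.} Take $h=g_1$ from Lemma~\ref{lem:key} with $L=1$. If $G$ has a regular zero, then $\bW$ and $\mathbf V$ have rank $k$. The $n-k$ equations stating that $\bz\in\bb+\operatorname{range}\bW$, together with $\mathbf V\bw+\mathbf c=0$, form a system of size $n$. Distinct regular zeros give distinct regular solutions, and these have $\rho_1\leq k$ and $\rho_1'\leq n-k$. Apply Lemma~\ref{lem:key} with $a_1=\varphi(k,n)$. \hfill$\blacksquare$

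\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We construct the activations over a field with infinitesimals and transfer them to $\R$ at the end. The pieces are arranged in a binary tree, and each subtree has three independent parameters: two for its position and one for its slope. The coefficients of a system turn out to be relevant only along boundedly many paths. Elsewhere, a regular solution needs three neurons to enter the interior of a subtree.

Placing infinitesimal copies along a binary tree is a familiar device, used in Horton's sets \cite{Horton} and in geometric stepping-up constructions \cite{CFPSS}. Step 1 is the standard argument behind Abhyankar's inequality \cite{Abhyankar}. Step 3 uses the principle that an arrangement can be divided into cells that each depend on boundedly many of its members \cite{CEGS,CGS}.

\emph{Step 1: The field.} Take disjoint rooted binary trees $T_1,\ldots,T_L$, each with $p+1$ nodes and height $\lfloor\log(p+1)\rfloor$. The \emph{root path} of a node consists of the node and its ancestors, and it has at most $3\log p$ nodes. Write $T(c)$ for the subtree rooted at $c$.

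Give each non-root node $v$ three variables $\alpha_v,\beta_v,\gamma_v$. List all variables as $t_1,t_2,\ldots$ in order of increasing depth, with $\alpha_v$ and $\gamma_v$ before $\beta_v$. Order the field $\Q(t_1,t_2,\ldots)$ by making each $t_j$ positive and smaller than every positive element of $\Q(t_1,\ldots,t_{j-1})$. Let $\F$ be its real closure.

Write $x\ll y$ if $|x|<\varepsilon|y|$ for every rational $\varepsilon>0$. For nonzero $x$ and $y$, write $x\asymp y$ if neither $x\ll y$ nor $y\ll x$. A nonempty sum of nonzero terms, no two of which are equivalent under $\asymp$, is equivalent to its largest term and so is nonzero. Distinct monomials in the $t_j$ with rational exponents are inequivalent, as one sees from the last variable whose exponents differ.

For a set $S$ of non-root nodes, let $\F_S$ consist of the elements of $\F$ that are algebraic over the field generated by the variables of nodes outside $S$. We shall use the following fact.
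\begin{quote}
$(*)$ Let a flat defined over $\F_S$ contain a point $Q$. Suppose that $m$ rational functions over $\F_S$ take values at $Q$ that are equivalent to $m$ distinct variables of nodes in $S$. Then the flat has dimension at least $m$.
\end{quote}
To prove it, note that a nonzero rational function of the variables outside $S$ is equivalent to a monomial in them. Every nonzero element of $\F_S$ is equivalent to such a monomial with rational exponents, because two nonzero terms of its minimal polynomial must be equivalent when evaluated at it. Now substitute the $m$ values into a nonzero polynomial over $\F_S$. Its terms are pairwise inequivalent, so the result is nonzero. Thus the $m$ values are algebraically independent over $\F_S$. On the other hand, the coordinates of $Q$ have transcendence degree over $\F_S$ at most the dimension of the flat. This proves $(*)$.

\emph{Step 2: The activations.} For each root $v$, put $\xi_v=0$ and $\ell_v(z)=z$. If $c$ is a child of $u$, let $\sigma_c=-1$ for a left child and $\sigma_c=1$ for a right child, and put
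\begin{align}
\xi_c=\xi_u+\sigma_c\alpha_c,\qquad \ell_c(z)=\ell_u(z)+\beta_c+\sigma_c\gamma_c(z-\xi_c).
\end{align}
Define
\begin{align}
g_l(z)=\max_{v\in T_l}\ell_v(z).
\end{align}
Both $\xi_v$ and $\ell_v$ involve only variables on the root path of $v$. The slope $r_v$ of $\ell_v$ satisfies $r_v-1\ll1$, and $\xi_v\ll1$. In particular $g_l$ is convex and strictly increasing.

Fix a child $c$ of $u$, and call a quantity \emph{negligible} if it is $\ll\beta_c$. All variables of greater depth than $c$ are negligible. Hence, for $v\in T(c)$, the difference $\xi_v-\xi_c$ and both coefficients of $\ell_v-\ell_c$ are negligible. For $v\in T(c)$ and $v'\in T(u)$, it follows that
\begin{align}\label{eq:diff}
\ell_v(\xi_{v'})-\ell_u(\xi_{v'})=\beta_c+\sigma_c\gamma_c(\xi_{v'}-\xi_c)+\text{negligible}.
\end{align}
This is positive if $v'\in T(c)$. Otherwise $v'$ is $u$ or lies in the subtree of the sibling of $c$, so $\sigma_c(\xi_{v'}-\xi_c)\leq-\alpha_c$. Then \eqref{eq:diff} is negative, because $\beta_c\ll\alpha_c\gamma_c$.

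Consequently, for distinct nodes $v,v'$ with lowest common ancestor $u$,
\[
\ell_v(\xi_v)\geq\ell_u(\xi_v)\geq\ell_{v'}(\xi_v),
\]
and at least one inequality is strict. So each node $v\in T_l$ gives a piece of $g_l$, with $\xi_v$ in its interior, and $g_l$ has exactly $p$ breakpoints.

Again let $c$ be a child of $u$. Call $v\in T(c)$ \emph{extreme in $T(c)$} if $\xi_v$ is the smallest or the largest of the values $\xi_{v'}$, $v'\in T(c)$. If $v$ is not extreme, its piece lies between those two values. Then $z-\xi_c$ is negligible for every $z$ in the piece, and $w=\ell_v(z)$ satisfies
\begin{align}\label{eq:pos}
z-\xi_u\asymp\alpha_c,\qquad w-\ell_u(z)\asymp\beta_c,\qquad w-\ell_u(\xi_u)\asymp\alpha_c.
\end{align}
Every slope in $T(c)$ equals $r_u+\sigma_c\gamma_c$ up to a negligible term. By convexity, two distinct points $(z,w)$ and $(z',w')$ of the graph that lie over pieces of $T(c)$ satisfy
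\begin{align}\label{eq:chord}
\frac{w-w'}{z-z'}-r_u\asymp\gamma_c.
\end{align}

\emph{Step 3: Reducing the coefficients.} We use the projection theorem of cylindrical decomposition \cite[Theorem 5.16]{BPR}. For a finite family $\mathcal A\subset\F[X_1,\ldots,X_q]$, it gives a finite family $\mathcal A'\subset\F[X_1,\ldots,X_{q-1}]$, made of leading coefficients and subresultant coefficients, with two properties.
\begin{itemize}
\item The coefficients of each member of $\mathcal A'$ lie in the field generated by the coefficients of at most two members of $\mathcal A$.
\item Let $Y$ be a semialgebraically connected semialgebraic set on which $\mathcal A'$ has constant signs. Over $Y$, the roots in $X_q$ of those members of $\mathcal A$ that do not vanish identically form graphs of continuous functions. These graphs, and the bands into which they divide $Y\times\F$, are semialgebraically connected, and $\mathcal A$ has constant signs on each of them.
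\end{itemize}

We claim that every semialgebraically connected component of a set defined by prescribing the signs of $\mathcal A$ contains a point that is algebraic over the coefficients of at most $2^{q+1}-2$ members of $\mathcal A$. This is trivial for $q=0$. For $q\geq1$, take a point $\theta$ of the component, and let $Y$ be the component for $\mathcal A'$ that contains its projection. By induction, some $y\in Y$ is algebraic over the coefficients of at most $2(2^q-2)$ members of $\mathcal A$. The graph or band through $\theta$ lies in the given component. Its fiber over $y$ is a root of one member, or an interval whose finite endpoints are roots of at most two members. Choose the root, the midpoint, an endpoint shifted by $1$, or $0$, according to the shape of the fiber. This proves the claim.

Now fix a system of size $M\geq1$ over $\F$, with coefficient vector $\theta\in\F^q$, where $q=M(2M+1)$. A regular solution is determined by its tuple of pieces $(v_1,\ldots,v_M)$, where $v_i\in T_{\tau(i)}$. For every possible tuple, form the $2M\times2M$ linear system, and let $\Delta$ be its determinant. Let $\mathcal A$ contain, for all tuples, the following polynomials in $\theta$:
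\begin{itemize}
\item all minors of the coefficient matrix of this linear system;
\item the polynomials $\Delta\cdot(\ell_{v_i}(z_i)-\ell_{v'}(z_i))$ for $i\in[M]$ and $v'\in T_{\tau(i)}$, where $z_i$ is given by Cramer's rule.
\end{itemize}
The signs of $\mathcal A$ determine which tuples give regular solutions. They also determine $\rho_l$ and $\rho'_l$, which are expressed by ranks of submatrices. The coefficients of each member of $\mathcal A$ involve at most $M+1$ root paths.

By the claim, we may replace $\theta$, without changing the number to be bounded, by a vector that is algebraic over the variables of a set $U$ of nodes, where $U$ is a union of at most $C$ root paths. We include in $U$ the roots of the at most $M$ trees in use.

\emph{Step 4: The shape of a solution.} Fix a regular solution satisfying \eqref{eq:cond}, with tuple $(v_1,\ldots,v_M)$. Let $I(c)=\{i:v_i\in T(c)\}$. Call a node $c\notin U$ \emph{entered} if $I(c)\neq\emptyset$ and no $v_i$ with $i\in I(c)$ is extreme in $T(c)$.

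We show that an entered node has $|I(c)|\geq3$. Let $\cE$ be the flat defined by the given equations and by the line equations of the neurons outside $I(c)$. It is defined over $\F_{\{c\}}$, and it has dimension $|I(c)|$ by nonsingularity. The first two relations in \eqref{eq:pos}, together with $(*)$, give $|I(c)|\geq2$. Suppose that $I(c)=\{i,j\}$.
\begin{itemize}
\item If $(z_i,w_i)\neq(z_j,w_j)$, then \eqref{eq:chord} supplies a third value, equivalent to $\gamma_c$. By $(*)$ we get $\dim\cE\geq3$, a contradiction.
\item If $(z_i,w_i)=(z_j,w_j)$, then $v_i=v_j$. The flat $\cE\cap\{z_i=z_j,\ w_i=w_j\}$ is defined over $\F_{\{c\}}$ and contains the solution. By $(*)$ it has dimension at least $2$, so it equals $\cE$. The line equations of $i$ and $j$ then coincide on $\cE$, which contradicts nonsingularity.
\end{itemize}

Let $S_l$ be the set of entered nodes of $T_l$ that have no entered proper descendant. The subtrees rooted at these nodes are disjoint, so $|S_l|\leq\lfloor M_l/3\rfloor$. The flat $\cE_l$ and its coordinate projections are defined over $\F_{S_l}$. So are $\xi_u$ and $\ell_u$, for the parent $u$ of any node of $S_l$. Choose one neuron in $I(c)$ for each $c\in S_l$. The first relation in \eqref{eq:pos} and $(*)$ give $|S_l|\leq\rho_l$. The third relation gives $|S_l|\leq\rho'_l$ in the same way. Hence $|S_l|\leq a_l$.

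\emph{Step 5: Counting.} We may assume that $a_l\leq M_l$. We describe the solution by a short list of choices. First name the sets $S_l$, which can be done in at most $(p+2)^{a_1+\cdots+a_L}\leq 2^Mp^{a_1+\cdots+a_L}$ ways. Let $X$ be the union of $U$ and the root paths of the nodes in these sets. Then $X$ contains every entered node.

Next perform $M$ rounds. Each round names a new neuron $j$ together with its piece $v_j$, and adds the root path of $v_j$ to $X$. Throughout, $X$ is closed under taking ancestors and $|X|\leq C\log p$.

If some unnamed neuron has its piece in $X$, name it. Otherwise take any unnamed neuron $i$, and let $c$ be the highest node outside $X$ on the root path of $v_i$. The parent of $c$ is in $X$, and $c$ is not entered. So some $v_j$ with $j\in I(c)$ is extreme in $T(c)$. Since $T(c)$ is disjoint from $X$, the neuron $j$ is still unnamed, and we name it.

In either case, the named piece lies in $X$ or is extreme in the subtree of a child of a node of $X$. Each round therefore has at most $5M|X|$ possible outcomes. This proves the bound of the lemma over $\F$.

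\emph{Step 6: Transfer to $\R$.} Fix $p$ and $L$. Consider the statement that there exist $L$ families of $p+1$ lines of positive slope, each line being somewhere the strict maximum of its family, such that the bound just proved holds for all systems of size $M\leq p$. Only finitely many types, tuples and relevant values of $a_l$ occur. So this is a first-order sentence about ordered fields, in which the bounds are fixed integers.

The sentence holds in $\F$. By the Tarski--Seidenberg principle, all real closed fields satisfy the same such sentences \cite[Chapter 2]{BPR}, so it holds in $\R$. For $M>p$ there are at most $(p+1)^M\leq M^M$ tuples, and the bound follows by enlarging $C$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

(i) The set on which a pattern occurs is convex, and $f$ is affine on it. The interiors of these finitely many sets have a dense union. Every linear region meets one of the interiors, and so contains it by maximality. Distinct linear regions are disjoint, which gives $\cR\leq\cP$.

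(ii) Choose one input for each occurring pattern. Decrease the biases of layer $L$ slightly, then those of layer $L-1$ by a much smaller amount, and so on. Since the pieces are open on the left, each chosen input keeps its pattern, which now occurs strictly. This persists under all sufficiently small changes of the parameters.

For a live pattern, $J_{\bs,i}$ is a nonzero polynomial in the weights, because some path from $i$ to the output passes only through later neurons of nonzero slope. So a small change of the weights gives (G1) and (G3). For fixed weights and a fixed pattern $\bs$, the map from the biases to the constant terms of the functions $z_i^{\bs}$ is affine and triangular with unit diagonal. Equations with dependent linear parts have a common solution only if their constant terms satisfy a nontrivial affine relation. Thus (G2) holds for almost all biases.

(iii) Let $\bx$ lie in the relative interior of a facet of the cell of $\bs$. By (G2), exactly one neuron $i$ is at a breakpoint at $\bx$, and $z_i^{\bs}$ is not constant. Let $h$ be its activation and $\ell$ its assigned line. Near $\bx$, the output is an affine function plus $J_{\bs,i}\cdot(h-\ell)\circ z_i^{\bs}$. By (G3), it is not affine near $\bx$. Such points $\bx$ are dense in the boundary of the cell, so every larger connected open set contains one of them. \hfill$\blacksquare$

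\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We compose the maps of Theorem~\ref{thm:shallow}, following the folding method of \cite{Montufar}. Fix an admissible sequence. If $k_l\geq1$, let $G_l:\R^{k_l}\to\R^{k_l}$ be a map with $M_l$ neurons, activation $h_l$ and at least $(p/12)^{\varphi(k_l,M_l)}$ regular zeros. If $k_l=0$, give these $M_l$ neurons constant pre-activations interior to a piece of nonzero slope, and regard $G_l$ as the map on $\R^0$, with one zero.

Let $\by^0$ consist of the first $k_0$ inputs. Layer $l$ receives $\by^{l-1}\in\R^{k_{l-1}}$. It applies $G_l$ to the first $k_l$ coordinates, and $\by^l$ is the result multiplied by a constant $\lambda_l$. Each of the other $k_{l-1}-k_l$ coordinates is the pre-activation of one further neuron. This uses $n_l$ neurons. Since $\by^l$ is affine in their outputs, the network has the form \eqref{eq:net}.

At least $p/2$ pieces of $h_l$ have nonzero slope. Choose an interior point in each. Call a point of $\R^{k_{l-1}}$ \emph{marked} if its first $k_l$ coordinates form a regular zero of $G_l$ and its other coordinates are chosen points. Layer $l$ has at least $(p/12)^{\varphi(k_l,M_l)+k_{l-1}-k_l}$ marked points, and their patterns in that layer are distinct.

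Surround each marked point by a small ball on which its pattern occurs strictly. Take $\lambda_l$ so large that the image of each ball of layer $l$ contains all balls of layer $l+1$. By taking preimages from the last layer backwards, we see that every choice of one marked point per layer gives a pattern that occurs. Since $\sum_l(k_{l-1}-k_l)=d_1$, the best admissible sequence gives at least $(p/12)^E$ patterns.

These patterns are live. If $k_l\geq1$, this follows from the nonsingular Jacobian of $G_l$. If $k_l=0$, all neurons of layer $l$ have nonzero slope. Parts (ii) and (iii) of Lemma~\ref{lem:generic} finish the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $g_1,\ldots,g_L$ from Lemma~\ref{lem:key}. By Lemma~\ref{lem:generic}, it suffices to count the cells of a generic network. Restrict the input to the row space of $\bW^1$, which has dimension $d_1$. A closed cell then contains no line, because on it every first-layer pre-activation is bounded on at least one side. So each closed cell has a vertex. A point lies in at most $2^N$ closed cells, so it suffices to count vertices.

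Call a neuron \emph{tight} at a vertex if its pre-activation is a breakpoint, and \emph{free} otherwise. By (G2), exactly $d_1$ neurons are tight. Fix these neurons and their breakpoints, which can be done in at most $2^Np^{d_1}$ ways. Consider a vertex with these data, in the closed cell of a pattern $\bs$. The \emph{tight equations} state that $z_i^{\bs}(\bx)$ equals the chosen breakpoint, for each tight neuron $i$. Their linear parts are independent.

Let $k_l$ be the number of tight neurons in the layers after layer $l$. The $k_{l-1}$ tight equations of layers $l,\ldots,L$ depend on $\bx$ only through $\bz^l$, so $k_{l-1}\leq n_l$. Thus $(k_l)$ is admissible, and layer $l$ has $M_l=n_l-k_{l-1}+k_l$ free neurons.

We form a system of size $M=M_1+\cdots+M_{L-1}$. Its unknowns are $(z_i,w_i)$ for the free neurons of layers $1,\ldots,L-1$, and the type of a neuron is its layer. The pre-activations and outputs of tight neurons are constants. Take the equation in \eqref{eq:net} that defines the pre-activation of each of these $M$ free neurons and of each of the $d_1$ tight neurons. Replace the $n_1$ equations of the first layer by $n_1-d_1$ equations stating that $\bz^1\in\bb^1+\operatorname{range}\bW^1$. This leaves $M$ equations, which depend only on the network and the fixed data.

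The vector $\bz^1$ determines $\bx$. After the line equations of $\bs$ are added, the solutions correspond exactly to the inputs that satisfy the tight equations, and there is only one such input. Hence distinct vertices give distinct regular solutions. In particular, there is at most one vertex if $M=0$.

It remains to bound $\rho_l$ and $\rho'_l$ for $l<L$. Let $Z_l$ be the flat of inputs that satisfy the tight equations of layers $1,\ldots,l$. It has dimension $k_l$. On $\cE_l$ the line equations of earlier layers hold, so $\bz^l$ is an affine function of an input in $Z_l$. Thus $\rho_l\leq k_l$.

The line equations of later layers also hold on $\cE_l$. So the $k_l$ tight neurons of later layers impose $k_l$ affine equations on the outputs of the free neurons of layer $l$. These equations are independent, because their pullbacks to $Z_l$ are the remaining tight equations, which are independent on $Z_l$. Thus $\rho'_l\leq M_l-k_l$.

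Apply Lemma~\ref{lem:key} with $a_l=\varphi(k_l,M_l)$ for $l<L$ and $a_L=0$. The fixed data belong to at most $Cp^{E-d_1}(\log p)^N$ vertices. Summing over the data proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:common}}\label{app:common}

Let $g$ be the function of Lemma~\ref{lem:key} for a single type. For $L\geq2$, use the systems of Appendix~\ref{app:upper} and give all neurons this type. A system of size $M$ has at most $Cp^{\lfloor M/3\rfloor}(\log p)^M$ regular solutions, and there are at most $2^Np^{d_1}$ systems.

(i) If the condition holds, take $k_l=d_{l+1}$ for $l<L$. Then $M_l\geq3d_{l+1}$, so $\varphi(k_l,M_l)=d_{l+1}$. Theorem~\ref{thm:lower} gives the lower bound.

Suppose that the condition fails at $l$. On each pattern of the first $l-1$ layers, their output is affine and lies in a flat of dimension at most $d_{l-1}$, where $d_0=n_0$. So layers $l$ and $l+1$ act there as a network with architecture $(d_{l-1},n_l,n_{l+1})$. Each system of that architecture has size at most $n_l-d_l+d_{l+1}<3d_{l+1}$. These two layers therefore multiply the number of patterns by at most $Cp^{d_l+d_{l+1}-1}(\log p)^N$. By \eqref{eq:shallow}, every other layer $j$ multiplies it by at most $2^{n_j}p^{d_j}$.

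(ii) Every system has size $M\leq N-d_1$. Since $d_1\leq n_0$, we have $d_1+\lfloor(N-d_1)/3\rfloor\leq E^*$. This proves the upper bound for $L\geq2$, and \eqref{eq:shallow} proves it for $L=1$.

For the lower bound, put $m=\lfloor(N-n_0)/3\rfloor$. If $m=0$, use one hidden layer, for which $E=n_0$. Otherwise use a first layer of width $n_0+2$, then $m-1$ layers of width $3$, and a last layer with the remaining $N-n_0-3m+1\geq1$ neurons. The choice $k_1=\cdots=k_m=1$ gives $M_1=\cdots=M_m=3$, so $E\geq n_0+m$. Apply Theorem~\ref{thm:lower}.

(iii) Here $d_1=n_1$, so the equations of a system do not contain the first-layer unknowns $z_i$. At a regular solution, each of them appears only in its own line equation. Deleting these unknowns and their line equations leaves a nonsingular linear system.

It follows that the $M_1$ first-layer unknowns $w_i$ have independent columns in the $M$ given equations. Eliminate them. This gives a system of size $M-M_1\leq(L-2)n$, and each regular solution restricts to a regular solution of it. The restriction determines the first-layer outputs, and these determine the first-layer pre-activations because $g$ is strictly increasing. So the restriction is injective, and Lemma~\ref{lem:key} gives the stated bound. \hfill$\blacksquare$

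\end{document}
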